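# Uniform Sparse Recovery from Gaussian Measurements: The Optimal First Order Threshold at Both Ends of the Phase Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a sparse vector $\theta\in\mathbb R^d$ from $n\approx\delta d$ Gaussian measurements $y=X\theta$, when $\theta$ may be chosen after seeing $X$. As $\delta\to1$, the fraction of nonzero entries that $\ell_1$ minimization tolerates tends to $0.239\ldots$, the limit of LP decoding found by Dwork, McSherry and Talwar. The signal remains identifiable up to $1/2$.

We determine the corresponding limit for first order methods, meaning algorithms that access $X$ through adaptive matrix-vector products and are otherwise unrestricted. With $o(d/\log d)$ products, the optimal fraction tends to a constant $\eta_2=0.31\ldots$, the value of a Gaussian moment problem. Every smaller fraction is attained, for $\delta$ close enough to one, by a noise-stable randomized decoder that runs in nearly linear time. With $o(\log d)$ products, the limit is exactly the LP constant. As $\delta\to0$, in contrast, $\ell_1$ minimization is asymptotically optimal: no method with $o(d/\log d)$ products improves the constant $2e$ in the Donoho–Tanner sample size $2e\,k\log(d/k)$ for $k$-sparse signals.

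## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a Gaussian matrix, with $n/d\to\delta\in(0,1)$. We would like to recover, from $y=X\theta$, *every* vector $\theta$ with at most $\kappa d$ nonzero entries. This is the uniform, or strong, form of compressed sensing. It is equivalent to correcting $\kappa d$ adversarial errors in the real code $\ker X$ [CT05], and to noiseless linear regression with Gaussian design and a fraction $\kappa$ of adversarially corrupted responses.

Recovery is possible whenever $\kappa<\delta/2$. The benchmark for efficient algorithms is $\ell_1$ minimization, which is well understood at both ends of the range of $\delta$. As $\delta\to0$, it succeeds up to $\kappa\sim\delta/(2e\log(1/\delta))$ [Don06, DT09]. As $\delta\to1$, its threshold tends to $0.239\ldots$ [DMT07, KP19].

Known improvements give up one of the requirements.

- Nonconvex $\ell_p$ minimization has a larger threshold [WXT11], but no efficient implementation is known.
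- Reweighted $\ell_1$ minimization gains for random signals independent of $X$ [KXAH10].
- List-decoding algorithms for regression tolerate any fraction below $1/2$, but their guarantees require a superlinear number of samples, that is, a code of vanishing rate [KKK19, RY20].

The uniform guarantees for greedy methods are far below those for $\ell_1$ [BCTT11]. To our knowledge, no polynomial-time decoder was known to pass $0.239$ for Gaussian matrices at a fixed $\delta$.

When the signal is drawn independently of the matrix, there is a sharp theory. Celentano, Montanari and Wu [CMW20] showed that Bayes approximate message passing (AMP) is optimal among general first order methods with a bounded number of iterations. Montanari and Wu [MW22] reproved and extended this result by orthogonalizing the iterates. In the spiked Wigner model, under a stability condition, the optimality of AMP now extends to polynomials of sublinear degree [FJSW26]. None of these results lets the signal depend on the randomness of the matrix. We therefore ask:

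> *How many nonzero entries can a first order method tolerate, if the signal is chosen after the matrix?*

We answer this question at both ends of the phase diagram. The table gives the optimal $\kappa$. The first two rows are proved here, and the last is classical.

| Matrix-vector products | $\delta\to0$ | $\delta\to1$ |
|---|---|---|
| $o(\log d)$ | $\sim\delta/(2e\log(1/\delta))$ | $\eta_1=0.239\ldots$ |
| $o(d/\log d)$ | $\sim\delta/(2e\log(1/\delta))$ | $\eta_2=0.31\ldots$ |
| $n$ (the whole matrix) | $\delta/2$ | $1/2$ |

The proof has three steps.

**(I) Decoding.** Below $\eta_2$, the error of any feasible estimate is visible in one of its first two conditional moments given the estimate. For $\delta$ near one, this yields a subspace of bounded dimension that is correlated with the error. Searching such subspaces reduces the error geometrically.

**(II) Reduction to a Gaussian channel.** Suppose $X$ is conditioned on a linear relation $X\theta=y$. After orthogonalization, $T$ adaptive products are no more informative than one noisy observation of $\theta$, up to a factor $d^{O(T)}$ in probability.

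**(III) Choice of the signal.** Above the thresholds, an adversary who sees a typical $X$ can choose $\theta$ so that this observation is too weak.

Several ingredients come from earlier work. Step (II) builds on the orthogonalization of [MW22], on Gaussian conditioning [BM11], and on the likelihood arguments for adaptive queries in [SER18]; see also [Kho26] for tensors. Matching moments conditionally on the response underlies the statistical query lower bounds for robust and list-decodable regression [DKS19, DKP+21]. The special role of two moments at linear sample size is familiar from single-index models [MM18, DPLB24]. Extracting a small subspace from conditional moments is used in robust learning of multi-index models [DIKZ25]. Step (III) uses planting arguments in the spirit of [AC08, BKW20].

Section 2 introduces $\eta_1$ and $\eta_2$ through an example. Section 3 states the results for $\delta\to1$, which are proved in Sections 4 and 5. Section 6 treats $\delta\to0$. The appendix contains three technical proofs.

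## 2 An example: hiding a codeword

A random vector $g\in\ker X$ of norm about $\sqrt d$ has entries that look like samples of $G\sim\mathsf N(0,1)$. Fix a pair of random variables $(G,Z)$, and draw each $z_i$ from the law of $Z$ given $G=g_i$. The signal $\theta=z-g$ has a fraction $\mathbb P(Z\ne G)$ of nonzero entries, and $X\theta=Xz$. Even a decoder that is handed $z$ must still find $g$.

There are two natural attempts. If $\mathbb E[G\mid Z]\neq0$, some entrywise function $f(z)$ is correlated with $g$. If $\mathbb E[G^2\mid Z]\ne1$, then $g$ is an atypical direction for some matrix $\mathrm{diag}(f(z))$ restricted to $\ker X$. The cost of defeating these attempts is

$$
\begin{aligned}
\eta_1&:=\inf\big\{\mathbb P(Z\ne G):\ \mathbb E[G\mid Z]=0\big\},\\
\eta_2&:=\inf\big\{\mathbb P(Z\ne G):\ \mathbb E[G\mid Z]=0,\ \mathbb E[G^2\mid Z]=1\big\}.
\end{aligned}\tag{1}
$$

Both infima are over pairs of real random variables with $G\sim\mathsf N(0,1)$. We write $\varphi$ for the density of $G$.

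**Lemma 2.1.** *We have $\eta_1=\mathbb P(|G|>\sqrt{2\log2})=0.239\ldots$ and $0.310<\eta_2<0.318$.*

*Proof.* Let $t_1=\sqrt{2\log 2}$, so that $\mathbb E[|G|;|G|>t_1]=\frac12\mathbb E|G|$. If $\mathbb E[G\mid Z]=0$, then
$$0=\mathbb E[G\,\mathrm{sign}(Z)]\ge\mathbb E|G|-2\,\mathbb E[|G|;Z\ne G],$$
which forces $\mathbb P(Z\neq G)\ge\mathbb P(|G|>t_1)$. For equality, put $Z=G$ if $|G|\le t_1$. Otherwise give $Z$ the sign opposite to $G$, and draw $|Z|$ with density proportional to $z\varphi(z)$ on $(0,t_1)$.

*Lower bound on $\eta_2$.* Let $H_\pm(g)=(\frac7{12}|g|\pm(g^2-1))_+$ and $W=H_++H_-$. Note that $H_+(g)>0$ exactly when $|g|>3/4$. For a feasible pair,
$$0=\mathbb E\Big[\mathbf 1_{|Z|>3/4}\Big(G^2-1+\tfrac7{12}G\,\mathrm{sign}(Z)\Big)\Big]\ge\mathbb E[H_+(G);Z=G]-\mathbb E[H_-(G);Z\ne G].$$
Hence $\mathbb E[W(G);Z\ne G]\ge\mathbb EH_+(G)=\frac83\varphi(\frac34)$.

The function $W$ is below $1.09$ on $[0,\frac34]$, equals $\frac76g$ on $[\frac34,\frac43]$, and increases afterwards. So $\{|g|>t\}$ is a superlevel set of $W$ for $t\in[1,\frac43]$, and
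$$\mathbb E[W(G);|G|>t]=\tfrac73\varphi(t)+\tfrac32\varphi(\tfrac43).$$
At $t=1.014$ this is less than $0.8029$, whereas $\frac83\varphi(\frac34)>0.8030$. Thus $\eta_2\ge\mathbb P(|G|>1.014)>0.310$.

*Upper bound on $\eta_2$.* We split the Gaussian measure into pieces indexed by $z\in[-1,1]$, each of which integrates $g$ and $g^2-1$ to zero. Piece $z$ has mass $\varphi(z)dz$ at $g=z$, and its remaining mass lies outside $[-1,1]$. This gives $\eta_2\le\mathbb P(|G|>1)<0.318$.

For $\frac12\le|z|\le1$, add mass $z^2\varphi(z)dz$ at $g=-1/z$. This mass is available if $z^4\varphi(z)\le\varphi(1/z)$. With $z^2=e^{-x}$, the condition reads $\sinh x\le2x$, which holds on $[0,\log4]$.

Let $\mu$ be the symmetric measure left over on $\{|g|>1\}$. It satisfies
$$A:=\int(g^2-1)\,d\mu=\varphi(\tfrac12),\qquad B:=\int|g|\,d\mu=4\varphi(1)-2\varphi(\tfrac12).$$
For $|z|<\frac12$, add the measure
$$\varphi(z)dz\,\Big[\frac{1-z^2}{A}-\frac{z\,\mathrm{sign}(g)}{B}\Big]\mu(dg).$$
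It is nonnegative because $3/(4A)>2>1/(2B)$. It balances both moments, and its integral over $z$ is $\mu$. ∎

## 3 Decoding beyond the LP limit

Throughout, $d\to\infty$ with $n/d\to\delta\in(0,1)$, and $X$ has i.i.d. $\mathsf N(0,1/n)$ entries. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\Sigma_\kappa$ for the vectors with at most $\kappa d$ nonzero entries.

### 3.1 General first order decoders

A *decoder with $T$ products* receives $y$ and a private random seed. At each of $T$ steps it either chooses $v$ and receives $Xv$, or chooses $u$ and receives $X^{\mathsf T}u$. It then outputs $\hat\theta$. All choices are arbitrary measurable functions of what it has seen. In particular, we impose none of the Lipschitz conditions of [CMW20, MW22].

We call $\kappa$ *achievable* within a budget of products if, for every $\varepsilon>0$, some decoder within that budget satisfies, with high probability over $X$,
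$$\inf_{\theta\in\Sigma_\kappa}\mathbb P_{\rm seed}\big(\|\hat\theta-\theta\|\le\varepsilon\|\theta\|\big)\ge2/3\qquad\text{on input }y=X\theta .$$
Let $\kappa_1(\delta)$ be the supremum of the achievable $\kappa$ for $T=o(\log d)$. Let $\kappa_2(\delta)$ be the supremum for $T=o(d/\log d)$.

### 3.2 Main results

**Theorem 1.** *Let $m\in\{1,2\}$ and $\kappa<\eta_m$. There is $\delta_*<1$ such that, for each $\delta\in(\delta_*,1)$, there are a constant $C$ and a decoder for which the following holds with high probability over $X$.*

*Let $\theta\in\Sigma_\kappa$, $\nu>0$ and $y$ be arbitrary, subject to $\|y-X\theta\|\le\nu$. Set $t=\log(2+\|y\|/\nu)$, and give $(y,\nu)$ to the decoder.*

*(a) If $m=1$, the decoder is deterministic, uses at most $Ct$ products, and achieves $\|\hat\theta-\theta\|\le C\nu$.*

*(b) If $m=2$, it uses at most $Ct\log d$ products, and achieves $\|\hat\theta-\theta\|\le C\nu$ with probability at least $1-Ct/d$ over its seed.*

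*In both cases it performs $O(d)$ additional arithmetic operations per product.*

**Theorem 2.** *Let $m\in\{1,2\}$ and $\kappa>\eta_m$. There is $c>0$ such that the following holds for every $\delta\in(0,1)$. Consider any decoder with $T=o(\log d)$ if $m=1$, or with $T=o(d/\log d)$ if $m=2$. With high probability over $X$, there is a nonzero $\theta\in\Sigma_\kappa$ such that, on the noiseless input $y=X\theta$,*
$$\mathbb P_{\rm seed}\big(\|\hat\theta-\theta\|\le c\|\theta\|\big)=o(1).$$

Taking $\nu$ to be a small multiple of $\|y\|$ in Theorem 1 gives the thresholds.

**Corollary 3.1.** *For $m\in\{1,2\}$, we have $\kappa_m(\delta)\le\eta_m$ for all $\delta$, and $\lim_{\delta\to1}\kappa_m(\delta)=\eta_m$.*

**Remark 3.1.** The seed is used only to compute a bounded number of leading eigenvectors at a time. With a deterministic eigensolver that reads all of $X$, part (b) gives a deterministic polynomial-time decoder that succeeds for all $\theta\in\Sigma_\kappa$ at once. In regression language, a linear number of Gaussian samples suffices to correct $31\%$ of adversarial responses in polynomial time.

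**Remark 3.2.** Theorem 2 allows unlimited computation between products, but it is not a lower bound against all polynomial-time algorithms. We do not determine $\kappa_m(\delta)$ at intermediate $\delta$, and the proof does not give an explicit $\delta_*$.

## 4 Proof of Theorem 1

Let $\mathcal K=\ker X$, and let $\Pi$ be the orthogonal projector onto $\mathcal K$. We write $W_2$ for the quadratic Wasserstein distance.

### 4.1 Finitely many tests detect any error

**Lemma 4.1.** *Let $\kappa<\eta_m$. There are $c\in(0,\frac1{100}]$ and piecewise linear functions $f_1,\dots,f_J:\mathbb R\to[-1,1]$ with the following property. Suppose that $(G,Z)$ satisfies, for some $s\in[\frac12,1]$,*
$$W_2\big(\mathrm{Law}(G),\mathsf N(0,1)\big)\le c,\qquad\mathbb P(|Z-sG|>c)\le\kappa+c.$$
*Then for some $j$, either $|\mathbb E[f_j(Z)G]|\ge c$, or $m=2$ and $|\mathrm{Cov}(f_j(Z),G^2)|\ge c$.*

*Proof.* Choose piecewise linear functions $(f_j)_{j\ge1}$ that are dense in the unit ball of $C([-\infty,\infty])$. If the claim fails, there are counterexamples with $J\to\infty$ and $c=1/J$. Along a subsequence, $s$ converges and the laws converge weakly on $\mathbb R\times[-\infty,\infty]$.

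Convergence in $W_2$ makes $G^2$ uniformly integrable. The limiting pair therefore has $G\sim\mathsf N(0,1)$ and satisfies the $m$ moment conditions in (1). The sets $\{|z-sg|\le\varepsilon\}$ are closed, so $\mathbb P(Z=sG)\ge1-\kappa$. Replace $Z$ by $Z/s$ when it is finite, and by $0$ otherwise. The moment conditions persist, and we obtain $\eta_m\le\kappa$, a contradiction. ∎

The adversary can create large eigenvalues unrelated to the error, but only boundedly many. The next lemma is proved in Appendix A.1.

**Lemma 4.2.** *Given $c>0$, there are $\delta_*<1$ and an integer $k_0$ such that, for $\delta\in(\delta_*,1)$, the following hold with high probability.*

*(i) For every $h\in\mathcal K$ with $\|h\|^2=d$, the empirical law of the entries of $h$ is within $c$ of $\mathsf N(0,1)$ in $W_2$.*

*(ii) For every $f\in[-1,1]^d$, with average entry $\bar f$, the matrix $\Pi(\mathrm{diag}(f)-\bar fI)\Pi$ has at most $k_0$ eigenvalues of modulus greater than $c/8$.*

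We work on this event, with $c$ from Lemma 4.1. Since $c\le\frac1{100}$, part (i) gives, for every nonzero $h\in\mathcal K$,
$$\frac1d\,\#\Big\{i:|h_i|\le0.08\frac{\|h\|}{\sqrt d}\Big\}\le\mathbb P(|G|\le0.15)+\frac1{49}\le0.15.\tag{2}$$
We also assume that the $n$ singular values of $X$ lie in a fixed interval $[a,b]\subset(0,\infty)$. This holds with high probability because $\delta<1$.

### 4.2 Any estimate can be improved by a list of bounded size

Put $c_1=c^2/8$, and choose $\ell$ with $(1-c_1)^\ell\le10^{-4}$. Let $\varepsilon>0$ be sufficiently small in terms of $c$ and $\ell$.

To *correct* an estimate $z_0$, apply the map $z\mapsto z+b^{-2}X^{\mathsf T}(y-Xz)$ a constant number $j_0$ of times. We choose $j_0$ so that the contraction $\tilde\Pi=(I-b^{-2}X^{\mathsf T}X)^{j_0}$ satisfies $\|\tilde\Pi-\Pi\|\le\varepsilon$. The error of the result $z$ is $\tilde\Pi(z_0-\theta)$ plus a term of norm at most $\nu/a$. Hence
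$$z-\theta=h+e,\qquad h=\Pi(z_0-\theta),\qquad\|e\|\le\varepsilon\|z_0-\theta\|+\nu/a.\tag{3}$$

Given $z_0$ and a scale $\sigma$, the procedure $\mathsf{List}(z_0,\sigma)$ is as follows.

1. Correct $z_0$ to obtain $z$. For each $j\le J$, form $f^j=f_j(\sqrt d\,z/\sigma)$ entrywise.
2. If $m=2$, let $M_j=\tilde\Pi(\mathrm{diag}(f^j)-\bar f^jI)\tilde\Pi$. Compute $M_j^p\Omega$, where $p=\lceil3\log_2d\rceil$ and $\Omega\in\mathbb R^{d\times k_0}$ is a fresh standard Gaussian matrix.
3. Let $\mathcal S$ be the span of the vectors $f^j$ and of the columns computed in step 2.
4. Return the vectors $z-v$, where $v$ ranges over a $c_1\sigma$-net of the ball of radius $\sigma$ in $\mathcal S$. The net includes $0$.

The dimension of $\mathcal S$ is bounded, and so is the size of the list. The procedure uses $O(1)$ products if $m=1$, and $O(\log d)$ if $m=2$.

**Lemma 4.3.** *Assume $\nu/a\le\varepsilon\sigma$. Every returned vector is within $\|z_0-\theta\|+2\sigma$ of $\theta$. If $\|z_0-\theta\|\le\sigma$, then one of them is within $(1-c_1)\sigma$ of $\theta$. This holds surely if $m=1$, and with probability $1-O(1/d)$ if $m=2$.*

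*Proof.* The first claim holds because $\tilde\Pi$ is a contraction. For the second, (3) gives $\|h\|\le\sigma$ and $\|e\|\le2\varepsilon\sigma$. If $\|h\|\le\sigma/2$, take $v=0$.

Otherwise, let $\hat h=h/\|h\|$ and $s=\|h\|/\sigma$. For a uniformly random index $i$, set
$$(G,Z)=(\sqrt d\,\hat h_i,\ \sqrt d\,z_i/\sigma).$$
Off the support of $\theta$ we have $Z-sG=\sqrt d\,e_i/\sigma$. Hence $\mathbb P(|Z-sG|>c)\le\kappa+4\varepsilon^2/c^2\le\kappa+c$, and Lemma 4.1 applies. We claim that
$$\|P_{\mathcal S}\hat h\|\ge c.\tag{4}$$
In the first alternative of the lemma, $|\langle f^j,\hat h\rangle|\ge c\sqrt d\ge c\|f^j\|$, which gives (4).

In the second alternative, $M_j$ is within $4\varepsilon\le c/8$ of the matrix in Lemma 4.2(ii). So $|\langle\hat h,M_j\hat h\rangle|\ge3c/4$, and $M_j$ has at most $k_0$ eigenvalues of modulus above $c/4$. Let $P$ project onto its eigenvectors with eigenvalues of modulus at least $c/2$. Since $\|M_j\|\le2$,
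$$3c/4\le2\|P\hat h\|^2+c/2.$$
It follows that $\|P\hat h\|\ge\sqrt{c/8}\ge3c$.

Let $u=P\hat h/\|P\hat h\|$. Let the columns of $Q$ be $k_0$ orthonormal eigenvectors of $M_j$ with eigenvalues of largest modulus. Set $x=(Q^{\mathsf T}\Omega)^{-1}Q^{\mathsf T}M_j^{-p}u$, where $M_j$ is inverted on the range of $P$. Then
$$\|M_j^p\Omega x-u\|=\|M_j^p(I-QQ^{\mathsf T})\Omega x\|\le2^{-p}\|\Omega\|\,\|(Q^{\mathsf T}\Omega)^{-1}\|.$$
The matrix $Q^{\mathsf T}\Omega$ is Gaussian of fixed size. With probability $1-O(1/d)$, both norms on the right are at most $d$. Then $u$ is within $1/d$ of $\mathcal S$, and (4) follows.

By (4), $\|h-P_{\mathcal S}h\|\le(1-4c_1)\sigma$. Taking $v$ to be the net point closest to $P_{\mathcal S}h$ gives an error of at most $(1-3c_1+2\varepsilon)\sigma\le(1-c_1)\sigma$. ∎

### 4.3 A good element of the list can be recognized

Suppose that $\|z_0-\theta\|\le\sigma$ and $\nu/a\le\varepsilon(1-c_1)^\ell\sigma$. Apply $\mathsf{List}$ recursively to depth $\ell$, using the scale $(1-c_1)^j\sigma$ at depth $j$. We obtain a bounded number of candidates. All are within $(2\ell+1)\sigma$ of $\theta$, and one is within $10^{-4}\sigma$.

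Correct each candidate. By (3), its error is now $h+e$ with $h\in\mathcal K$ and $\|e\|\le10^{-4}\sigma$. Accept any candidate in which more than half of the entries have modulus at most $\sigma/(100\sqrt d)$.

The good candidate passes this test. Its error is at most $2\cdot10^{-4}\sigma$, so its fraction of small entries is at least $1-\kappa-4\cdot10^{-4}>\frac12$.

A candidate with $\|h\|>\sigma/4$ fails. A small entry off the support of $\theta$ requires either $|e_i|>\sigma/(100\sqrt d)$ or $|h_i|\le0.08\|h\|/\sqrt d$. By (2) and Lemma 2.1, the fraction of small entries is then at most $0.318+10^{-4}+0.15<\frac12$. The accepted candidate is therefore within $\sigma/2$ of $\theta$.

It remains to initialize. Off the support of $\theta$, the vector $h=\Pi\theta$ coincides with $-(I-\Pi)\theta$. By (2), at least half of all indices are off the support and satisfy $|h_i|\ge0.08\|h\|/\sqrt d$. Hence $\|h\|\le18\|(I-\Pi)\theta\|$, and
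$$\|\theta\|\le\sigma_0:=20(\|y\|+\nu)/a.$$
Start from $z_0=0$ and $\sigma=\sigma_0$, and halve $\sigma$ as long as $\nu/a\le\varepsilon(1-c_1)^\ell\sigma$. This takes $O(t)$ rounds and ends with error $O(\nu)$. A union bound over the rounds proves Theorem 1. ∎

## 5 Proof of Theorem 2

In the lower bound proofs we rescale $X$ so that its entries have variance one.

### 5.1 Any first order method can be reduced to a Gaussian channel

An algorithm is in *orthogonal form* if it satisfies three conditions:

- It alternates between right queries $v_s$ and left queries $u_s$.
- The queries on each side are orthonormal.
- Its output lies in the span of the right queries.

Any algorithm can be put in this form with $2T+2$ products. One applies Gram–Schmidt, inserts dummy queries, and queries the output at the end. Let $V_t$ and $U_t$ be the spans of the right and left queries among the first $t$.

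We analyze the following *planted model*. Fix $y\in\mathbb R^n$ with $\|y\|\le d$, and a set $E\subseteq[d]$ with $|E|/d$ bounded away from zero. Let $(\theta^\circ,S)$ be a random vector together with arbitrary side information. Let $w$ be an independent standard Gaussian vector supported on $E$, and put
$$\theta=\theta^\circ+\tau w,\qquad\tau=d^{-C_0},$$
where $C_0$ is a large absolute constant. Given these variables, $X$ is a standard Gaussian matrix conditioned on $X\theta=y$. The algorithm sees $y$ and $S$. The perturbation $\tau w$ prevents a single exact response from revealing a discrete $\theta^\circ$.

Set $\rho_t=\|P_{V_t}\theta\|^2$, so that the output satisfies $\|\hat\theta-\theta\|^2\ge\|\theta\|^2-\rho_T$. Define
$$\mathsf P(\gamma,x):=\sup_{\tilde\theta}\ \mathbb P\big(2\langle\tilde\theta,\theta^\circ\rangle-\|\tilde\theta\|^2\ge x\big).$$
The supremum is over estimators based on $S$ and $\sqrt\gamma\,\theta^\circ+\xi$, where $\xi\sim\mathsf N(0,I_d)$ is independent.

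**Lemma 5.1.** *Consider an algorithm in orthogonal form with $1\le T=o(d/\log d)$. Let $\alpha\in(0,1)$, $1\le r\le r'$ and $N\ge r+2$, and set*
$$\gamma=\frac{(1+\alpha)^2(\|y\|^2+nr)}{(N-r-1)^2}.$$
*There is an absolute constant $C_1$ such that, for all large $d$,*
$$\mathbb P\big(N\le\|\theta^\circ\|^2\le2d,\ \ \exists t\le T:\ \rho_{t-1}\le r,\ \rho_t>r'\big)\le e^{-\alpha^2n/2}+e^{-d}+d^{C_1T}\,\mathsf P(\gamma,r'-1).$$

*Proof.* Condition on $S$, the seed, and a value of $\theta^\circ$ with $N\le\|\theta^\circ\|^2\le2d$. We follow the algorithm until $\rho_t$ first exceeds $r$.

*Step 1: The law of one response.* At step $s$, abbreviate $U=U_{s-1}$ and $V=V_{s-1}$, and put
$$R_s=\|P_V^\perp\theta\|^2,\qquad h_{s-1}=P_U^\perp(y-XP_V\theta).$$
The past responses determine $XP_V$ and $P_UX$. Given these and $\theta$, the block $\bar X=P_U^\perp XP_V^\perp$ is standard Gaussian conditioned on $\bar X\theta=h_{s-1}$.

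For a right query, put $a_s=\langle v_s,\theta\rangle$. The new part of the response is
$$\bar Xv_s=\frac{a_s}{R_s}h_{s-1}+\sqrt{1-a_s^2/R_s}\ \xi_s,\qquad\xi_s\sim\mathsf N(0,P_U^\perp).\tag{5}$$
Consequently $h_s=(1-a_s^2/R_s)h_{s-1}-a_s\sqrt{1-a_s^2/R_s}\,\xi_s$.

For a left query, put $b_s=\langle u_s,h_{s-1}\rangle$ and $\lambda_s=b_s/R_s$. The new part of the response is
$$x_s=\bar X^{\mathsf T}u_s\sim\mathsf N(0,P_V^\perp)\ \text{ conditioned on }\ \langle x_s,\theta\rangle=b_s,\tag{6}$$
and $h_s=h_{s-1}-b_su_s$.

*Step 2: The total signal strength.* Let $\Phi_s=\|h_s\|^2+\sum_{j\le s,\ j\text{ left}}b_j^2$, so that $\Phi_0=\|y\|^2$. With $K=r/\alpha$, we claim that
$$(K+\rho_s)^{-n/2}\exp\Big(\frac{\Phi_s}{2(K+\rho_s)}\Big)$$
is a supermartingale. Left queries do not change it. For right queries, use the identity
$$\mathbb E e^{\omega\|h+a\xi\|^2}=(1-2\omega a^2)^{-n'/2}\exp\Big(\frac{\omega\|h\|^2}{1-2\omega a^2}\Big),\qquad\xi\sim\mathsf N(0,I_{n'}).$$
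Its right side increases with $\|h\|$, $a^2$ and $n'$. Taking $\omega=1/(2(K+\rho_{s-1}+a_s^2))$ proves the claim.

By Ville's inequality, outside an event of probability at most $e^{-\alpha^2n/2}$,
$$\Phi_s\le(1+\alpha)^2(\|y\|^2+nr)\quad\text{whenever }\rho_s\le r.\tag{7}$$
If also $\|w\|\le d$, then $R_j\ge N-r-1$ up to such a time $s$. Hence $\sum_{j\le s}\lambda_j^2\le\gamma$.

*Step 3: Nondegeneracy on $E$.* At a left step, let $D_s$ be the distance of $(X^{\mathsf T}u_s)_E$ from the span of the earlier vectors $(X^{\mathsf T}u_j)_E$. Consider the vectors supported on $E$ that are orthogonal to $V$, to $\theta$, and to the earlier $X^{\mathsf T}u_j$. They form a space of dimension at least $|E|-T-1$. By (6), the projection of $X^{\mathsf T}u_s$ on this space is standard Gaussian, and its norm is at most $D_s$. So
$$\mathbb P(D_s<1/d)\le d^{-(|E|-T-1)}.$$
Thus, outside a further event of probability at most $e^{-d}$, all $D_s$ are at least $1/d$, $\|w\|\le d$, and all responses have norm at most $2d$. Call an outcome *regular* if these bounds and (7) hold.

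*Step 4: Change of measure.* Take a regular outcome with a crossing at time $t$. Its *label* consists of $t$ and of the numbers $\|\theta\|^2$, $(a_s)_{s\le t}$ and $(\lambda_s)_{s<t}$, each rounded toward zero to a multiple of $\tau$. We denote rounded values by bars. The numbers are bounded by a fixed power of $d$, so there are $d^{O(T)}$ labels. Each label satisfies $\sum_s\bar\lambda_s^2\le\gamma$.

For a fixed label, define a *reference experiment* that answers the first $t-1$ queries.

- At a right step it uses (5), with $a_s$, $R_s$ and $h_{s-1}$ computed from the label and the past responses.
- At a left step it returns $x_s=P_V^\perp(\bar\lambda_s\theta^\circ+\xi_s')$, with a fresh $\xi_s'\sim\mathsf N(0,I_d)$.

By sufficiency, this experiment can be simulated from $S$ and $\sqrt\gamma\,\theta^\circ+\xi$. The vector $\tilde\theta=\sum_{s\le t}\bar a_sv_s$ is determined by the first $t-1$ responses. On an outcome with this label,
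$$2\langle\tilde\theta,\theta^\circ\rangle-\|\tilde\theta\|^2\ge\rho_t-1>r'-1.\tag{8}$$
It therefore suffices to show that the law of the responses, restricted to regular outcomes with this label, is at most $d^{O(T)}$ times their reference law.

Let $\mathbb P_0$ be the law of the first $t-1$ responses for an unconditioned Gaussian matrix. By Step 1, the joint law of $w$ and the responses is, on $\{\rho_{t-1}\le r,\ \|w\|\le d\}$,
$$\mathsf N(dw)\,\mathbb P_0(d\,\text{responses})\prod_{s\text{ right}}L_s\prod_{s\text{ left}}\sqrt{2\pi R_s}\,e^{b_s^2/(2R_s)}\ \mathrm{Dirac}\big(\langle X^{\mathsf T}u_s,\theta\rangle-\langle u_s,y\rangle\big).\tag{9}$$
Here $L_s$ is the density of (5) relative to $\mathsf N(0,P_U^\perp)$.

Given the past, the argument of each Dirac factor is affine in $x_s$ and affine in $w$. Restrict $w$ to the affine space cut out by the earlier factors. On regular outcomes both partial gradients are then nonzero, since $R_s>0$ and $D_s>0$. The coarea formula allows us to integrate the factor in $w$ instead of $x_s$. We do this one step at a time, so no regularity of the algorithm is needed.

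On regular outcomes, all norms in (9) are bounded above, and all variances below, by powers of $d$ that do not depend on $C_0$. For $C_0$ large, rounding therefore changes each $L_s$ by a factor of at most $2$. Moreover, on the constraint in (6),
$$\frac{b_s^2}{2R_s}=\lambda_s\langle x_s,\theta\rangle-\frac{\lambda_s^2}2\|P_V^\perp\theta\|^2\le1+\bar\lambda_s\langle x_s,\theta^\circ\rangle-\frac{\bar\lambda_s^2}2\|P_V^\perp\theta^\circ\|^2.$$
The last two terms are the log-density of the reference response relative to $\mathsf N(0,P_V^\perp)$.

After these substitutions, only the Dirac factors depend on $w$. Their integral against $\mathsf N(dw)$ is a value of the joint density of the Gaussian variables $\tau\langle X^{\mathsf T}u_s,w\rangle$. It is at most $\prod_s(\tau D_s)^{-1}\le(d/\tau)^T$.

This proves the required domination. Average over $(\theta^\circ,S)$ and the seed, apply (8), and sum over labels. ∎

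### 5.2 Moment matching makes the channel too weak

We first replace a nearly optimal pair in (1) by one with uniformly controlled conditional tails. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 5.2.** *For $m\in\{1,2\}$ and $\varepsilon\in(0,1)$, there are $M<\infty$ and a pair $(G,S)$ with $G\sim\mathsf N(0,1)$ and $S\in[-M,M]\cup\{*\}$ such that:*

*(i) $\mathbb P(S\ne G)\le\eta_m+3\varepsilon$;*

*(ii) $\mathbb E[G\mid S]=0$, and $\mathbb E[G^2\mid S]=1$ if $m=2$;*

*(iii) $|G|\le M$ when $S\neq *$, and the density of $G$ given $S=*$ lies between $\varepsilon^2\varphi$ and $\varepsilon^{-2}\varphi$.*

Fix $\varepsilon$ with $\eta_m+5\varepsilon<\kappa$, and a set $E$ of $\lceil\varepsilon d\rceil$ coordinates. Let the pairs $(g_i,S_i)$ be independent. For $i\notin E$ they have the law in Lemma 5.2. For $i\in E$, $g_i$ is standard Gaussian and $S_i=*$. Put
$$\Lambda=\max\{1,\mathbb E[\mathrm{Var}(G\mid S)^2]\},$$
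so that $\Lambda=1$ when $m=2$.

**Lemma 5.3.** *Take $\theta^\circ=g$, with side information $(S_i)_{i\le d}$. For every $\alpha>0$, there are $\beta,\gamma_0>0$ such that*
$$\mathsf P(\gamma,x)\le\exp\big\{-\beta x+\beta(1+\alpha)\Lambda\gamma d\big\}\qquad\text{for all }\gamma\le\gamma_0.$$

Now let $X$ be Gaussian conditioned on $Xg=0$. We claim that any algorithm within the budget of Theorem 2, even one that sees $(S_i)$, outputs a vector $\hat g$ with
$$\|\hat g-g\|^2\ge d/2\quad\text{with high probability.}\tag{10}$$
Adding $\tau w$ to $g$ changes the law of $(g,S)$ by $o(1)$ in total variation. We may therefore use Lemma 5.1, with $y=0$ and $N=(1-\alpha)d$. Since $\|g\|^2/d\to1$, it suffices to show that $\rho_T\le d/4$ with high probability.

*Case $m=2$.* Choose $\alpha\le\frac14$ with $(1+\alpha)^3\delta<(1-2\alpha)^2$. Take $r=r'=qd$, where $q<\alpha$ is small enough that $\gamma\le\gamma_0$. Then $(1+\alpha)\gamma\le(1-c')q$ for some $c'>0$. Lemma 5.3 gives
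$$\mathsf P(\gamma,r-1)\le e^{\beta-c'\beta qd}.$$
Since $d^{C_1T}=e^{o(d)}$, we get $\rho_T\le qd$ with high probability.

*Case $m=1$.* Take $\alpha=\frac14$ and $r_j=(5\Lambda+2)^j\sqrt d$. Since $T=o(\log d)$, we have $r_T\le d^{2/3}$. Apply Lemma 5.1 with $(r,r')=(r_{j-1},r_j)$. Then $\gamma\le4r/d$, and hence
$$\mathsf P(\gamma,r'-1)\le e^{-\beta r}\le e^{-\beta\sqrt d},$$
whereas $d^{C_1T}=e^{o(\log^2d)}$. A union bound over $j\le T$ shows that $\rho_j\le r_j$ for all $j$ with high probability. This proves (10).

### 5.3 The adversary can realize the planted model

Let $X$ be an unconditioned Gaussian matrix. The adversary chooses a uniform direction in $\ker X$ and multiplies it by an independent $\chi_d$ variable. This gives $g\sim\mathsf N(0,I_d)$. It then draws $(S_i)$ given $g$ as in Section 5.2.

We compare this model with the one used in (10). In both, write $X=(XX^{\mathsf T})^{1/2}O$. The triple $(O,g,S)$ has the same law in the two models, and is independent of $XX^{\mathsf T}$. The latter is Wishart with $d$ degrees of freedom in the adversary's model, and with $d-1$ in the planted one.

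The likelihood ratio is thus proportional to $\det(XX^{\mathsf T})^{1/2}$. In the planted model, this is a product of independent variables $\chi_j$, for $d-n\le j\le d-1$. Since $(\mathbb E\chi_j)^2\ge j-1$, the second moment of the likelihood ratio is at most
$$\prod_{j=d-n}^{d-1}\frac j{j-1}=\frac{d-1}{d-n-1}=O(1).$$
By Cauchy–Schwarz, (10) also holds in the adversary's model.

Finally, set $z_i=S_i$ if $S_i\ne*$, and $z_i=0$ otherwise. Let $\theta=z-g$. With high probability $\theta\in\Sigma_\kappa$ and $\|\theta\|^2\le(2M^2+3)d$.

An algorithm that sees $(S_i)$ can compute $X\theta=Xz$ with one product, run the decoder, and output $\hat g=z-\hat\theta$. By (10), $\|\hat\theta-\theta\|^2\ge d/2$ with high probability over $X$, $\theta$ and the seed. Markov's inequality, applied to the conditional probability given $X$, proves Theorem 2. ∎

## 6 Strong undersampling

As $\delta\to0$, $\ell_1$ minimization needs about $2k\log(d/k)$ measurements for a fixed $k$-sparse signal. Its uniform guarantee needs $e$ times as many [DT09]. We show that every first order method with $o(d/\log d)$ products must pay this factor.

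### 6.1 Main result for small $\delta$

**Theorem 3.** *Fix $C>0$, and let $\kappa=\delta/(C\log(1/\delta))$. For all sufficiently small $\delta$:*

*(a) If $C<2e$, the conclusion of Theorem 2 holds with $c=\frac12$ for every decoder with $T=o(d/\log d)$.*

*(b) If $C>2e$, then $\kappa$ is achievable with a number of products that does not depend on $d$.*

*Hence $\kappa_1(\delta)\sim\kappa_2(\delta)\sim\delta/(2e\log(1/\delta))$ as $\delta\to0$.*

The new statement is (a). Part (b) follows from the Donoho–Tanner theorem by a standard subgradient argument.

### 6.2 The adversary picks a signal with small measurements

We prove (a), again with entries of variance one. Fix $C'\in(C,2e)$, and put
$$L=\log(1/\delta),\qquad k=\lceil n/(C'L)\rceil,\qquad B=\lceil1/\delta\rceil.$$
Choose $k$ disjoint blocks of $B$ coordinates. Choose a further disjoint set $E$, of size proportional to $d$, with $k+|E|\le\kappa d$. Under the prior, $\theta^\circ$ has one uniformly placed entry equal to $1$ in each block, and vanishes elsewhere. For $s>0$, define
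$$\mathcal Z_s(X)=\mathbb P_{\theta^\circ}\big(\|X\theta^\circ\|^2\le snk\big).$$
For $s<1$, its mean is $p(s):=\mathbb P(\chi_n^2\le sn)=\exp\{-\frac n2(s-1-\log s)+o(n)\}$.

**Lemma 6.1.** *Let $\sqrt{s_1}=e^{-1/2}+3\sqrt{k/n}$. With high probability, $\mathcal Z_{s_1}(X)\ge p(1/e)/2$.*

*Proof.* Consider two signals that agree in $j=\varrho k$ blocks. For $t\ge0$, Chernoff's inequality bounds the probability that both satisfy $\|X\theta^\circ\|^2\le nk/e$ by
$$e^{nt/e}\big[(1+t(1+\varrho))(1+t(1-\varrho))\big]^{-n/2}.$$
Take $t=(e-1)/(1+\varrho)$ and $u=(1-\varrho)/(1+\varrho)$. The bound becomes $\exp\{-\frac n2(e^{-1}+F(u))\}$, where
$$F(u)=\log(1+(e-1)u)-(1-e^{-1})u.$$
We have $F(0)=0$ and $F(1)=1/e$, and $F'(u)/(1-u)$ is positive and decreasing. Therefore
$$eF(u)\ge u(2-u)\ge\frac{2u}{1+u}=1-\varrho,$$
and the pair probability is at most $e^{-n(2-\varrho)/(2e)}$.

Since $p(1/e)=e^{-n/(2e)+o(n)}$ and $n/(2ek)\le\log B$,
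$$\frac{\mathbb E\mathcal Z_{1/e}^2}{p(1/e)^2}\le e^{o(n)}\sum_{j=0}^k\binom kjB^{-j}e^{nj/(2ek)}\le2^ke^{o(n)}.$$
By Paley–Zygmund, the set $\{\mathcal Z_{1/e}\ge p(1/e)/2\}$ has probability at least $e^{-k}$. By Gaussian concentration, $X$ is with high probability within Frobenius distance $3\sqrt k$ of this set. Such a displacement changes each $\|X\theta^\circ\|$ by at most $3k$. ∎

**Lemma 6.2.** *Let $\zeta\in(0,1)$, $\gamma\le2(1-\zeta)L$ and $\beta=\zeta^2L/32$. For the block prior without side information, $\mathsf P(\gamma,x)\le e^{-\beta x+3k}$.*

*Proof.* Let $(\pi_i)$ be the posterior law of the position of the nonzero entry in one block. Then $\mathbb E\max_i\pi_i$ is the best probability of identifying that position. Split according to whether the noise at the true position exceeds $u=\zeta\sqrt{L/8}$. If it does not, the likelihood ratio of that position against pure noise is at most $e^{\gamma/2+\sqrt\gamma u}$. Hence
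$$\mathbb E\max_i\pi_i\le e^{-u^2/2}+B^{-1}e^{\gamma/2+\sqrt\gamma u}\le2e^{-2\beta}.$$

For any $a\in\mathbb R^B$, the quantity $\beta(2a_i-\|a\|^2)$ is at most $\beta$. It exceeds $2$ only if $a_i>1/\beta$ and $\|a\|<2$, which can hold for at most $4\beta^2$ indices. Thus
$$\mathbb E\sup_a\sum_i\pi_ie^{\beta(2a_i-\|a\|^2)}\le e^2+8\beta^2e^{-\beta}\le e^3.$$
The blocks remain independent given the observation. Multiply over blocks and apply Markov's inequality. ∎

*Proof of Theorem 3(a).* Given $X$, the adversary draws $\theta^\circ$ from the prior conditioned on $\|X\theta^\circ\|^2\le s_1nk$, and sets $\theta=\theta^\circ+\tau w\in\Sigma_\kappa$. We discard the events, of probability $o(1)$, on which Lemma 6.1 fails or $\max(\|X\|,\|w\|)>d$.

What remains of the joint law is at most $2/p(1/e)$ times the law under which $X$, $\theta^\circ$ and $w$ are independent. It is supported on $\|X\theta\|^2\le s_2nk$, where $\sqrt{s_2}=e^{-1/2}+4\sqrt{k/n}$.

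Under the independent law, $y=X\theta$ is $\mathsf N(0,\|\theta\|^2I_n)$ given $\theta$. In the region considered, its density is at most twice that of $\mathsf N(0,kI_n)$. Write $\mathbb P_y$ for the planted model of Section 5.1. For every event $\mathcal A$, we obtain
$$\mathbb P(\mathcal A)\le o(1)+\frac{4p(s_2)}{p(1/e)}\sup_{\|y\|^2\le s_2nk}\mathbb P_y(\mathcal A).\tag{11}$$
Since $s_2=1/e+O(L^{-1/2})$, the prefactor is $e^{O(n/\sqrt L)}$.

Apply Lemma 5.1 with $N=k$ and $r=r'=\alpha k$. For large $d$,
$$\gamma\le(1+o(1))\frac{(1+\alpha)^2(s_2+\alpha)}{(1-\alpha)^2}\,C'L.$$
Because $C'/e<2$, we can fix $\alpha\le\frac12$ and $\zeta>0$, depending only on $C'$, so that $\gamma\le2(1-\zeta)L$ for all small $\delta$. Lemmas 5.1 and 6.2 then give
$$\mathbb P_y(\rho_T>\alpha k)\le e^{-\alpha^2n/2}+e^{-d}+e^{o(d)-\beta\alpha k+3k}\le e^{-c'n},$$
where $c'>0$ depends only on $C'$. For small $\delta$, this outweighs the prefactor in (11).

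So $\|\hat\theta-\theta\|^2\ge\|\theta\|^2-\alpha k\ge\|\theta\|^2/2$ with high probability. We conclude by Markov's inequality, as in Section 5.3. ∎

### 6.3 Subgradient descent attains the threshold

We prove (b), with the normalization of Section 3. We use two published results.

- By [Don06, DT09], there is a function $\rho_S(\delta)\sim1/(2e\log(1/\delta))$ with the following property. If $\kappa'<\delta\rho_S(\delta)$, then with high probability $\|h_I\|_1\le\|h_{I^c}\|_1$ for all $h\in\mathcal K$ and all $|I|\le\kappa'd$.
- By [Kas77], with high probability $\|h\|_1\ge c(\delta)\sqrt d\,\|h\|$ for all $h\in\mathcal K$.

Choose $\kappa<\kappa'<\delta\rho_S(\delta)$, and let $I$ be the support of $\theta$. Apply the first result to $I$ enlarged by the $\lfloor(\kappa'-\kappa)d\rfloor$ largest entries of $h$ outside $I$. Together with the second result, this gives a constant $c\in(0,1]$ with
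$$\|h_{I^c}\|_1-\|h_I\|_1\ge c\sqrt d\,\|h\|\qquad\text{for all }h\in\mathcal K.$$
If $z=\theta+h+e$ with $h\in\mathcal K$, it follows that
$$\langle\mathrm{sign}(z),z-\theta\rangle\ge\|z\|_1-\|\theta\|_1\ge\sqrt d\,(c\|h\|-\|e\|).\tag{12}$$
Taking $z=0$ shows that $\|\theta\|\le(1+1/c)\|y\|/a$, which provides an initial scale.

Suppose that $\|z_0-\theta\|\le\sigma$. Correct $z_0$ as in (3), with $\varepsilon$ small in terms of $c$, and set
$$z'=z-\frac{c\sigma}{4\sqrt d}\,\mathrm{sign}(z).$$
Then $\|z'-\theta\|^2\le(1-c^2/8)\sigma^2$. If $\|h\|\ge\sigma/2$, this follows by expanding the square and using (12). Otherwise it follows from the triangle inequality. Iterating reaches any fixed relative accuracy with a bounded number of products. ∎

## Appendix A Technical proofs

### A.1 Proof of Lemma 4.2

Uniform Gaussianity of projections is a known phenomenon [BKN18]. We prove the form we need. The space $\mathcal K$ is distributed as the range of a standard Gaussian matrix $\Gamma\in\mathbb R^{d\times d'}$, where $d'=d-n$. Fix an integer $l$ and $\varepsilon\in(0,1)$.

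For $Q\in\mathbb R^{d'\times l}$ with orthonormal columns, let $D(Q)$ be the $W_2$ distance between the empirical law of the rows of $\Gamma Q$ and $\mathsf N(0,I_l)$. This is a $d^{-1/2}$-Lipschitz function of $\Gamma Q$, and its mean tends to zero. Hence $\mathbb P(D(Q)>\varepsilon)\le e^{-d\varepsilon^2/8}$ for large $d$.

The matrices $Q$ admit an $\varepsilon$-net in Frobenius norm of size at most $(3\sqrt l/\varepsilon)^{d'l}$. If $1-\delta$ is small enough, then with high probability $D\le\varepsilon$ on the net, and all singular values of $\Gamma/\sqrt d$ lie in $[1-\varepsilon,1+\varepsilon]$.

Every $H\in\mathbb R^{d\times l}$ with columns in $\mathcal K$ and $H^{\mathsf T}H=dI_l$ has the form $\sqrt d\,\Gamma(\Gamma^{\mathsf T}\Gamma)^{-1/2}Q$. The empirical law of its rows $H_i$ is therefore within $(3+\sqrt l)\varepsilon$ of $\mathsf N(0,I_l)$. For $\varepsilon$ small, this gives (i), and also
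$$\frac1d\sum_i\big|\|H_i\|^2-l\big|\le\sqrt{2l}+1.$$

Suppose that the matrix in (ii) has $l$ eigenvalues of the same sign and of modulus above $c/8$. Their eigenvectors lie in $\mathcal K$, and we take them, rescaled, as the columns of $H$. Then
$$\frac{cl}8\le\Big|\frac1d\sum_i(f_i-\bar f)(\|H_i\|^2-l)\Big|\le2(\sqrt{2l}+1).$$
This is false if $l$ was chosen large enough in terms of $c$. So (ii) holds with $k_0=2l$. ∎

### A.2 Proof of Lemma 5.2

Take a feasible pair in (1) with $\mathbb P(Z\ne G)\le\eta_m+\varepsilon$. Let $\psi=G$ if $m=1$, and $\psi=(G,G^2-1)$ if $m=2$. Put $\bar\psi=\psi/(1+\|\psi\|)$. Let $a_M(Z)$ be the solution of least norm of
$$\mathbb E\big[\psi\bar\psi^{\mathsf T}\mathbf 1_{|G|\le M}\mid Z\big]\,a=\mathbb E\big[\psi\mathbf 1_{|G|\le M}\mid Z\big].$$
The matrix is positive semidefinite. Its range is the span of the support of $\psi$ under the truncated conditional law, so a solution exists. As $M$ grows, the matrix increases and its range eventually stabilizes, while the right side tends to $0$. Hence $a_M(Z)\to0$ almost surely.

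Define
$$p=(1-\varepsilon)\big(1-\langle a_M(Z),\bar\psi\rangle\big)\,\mathbf 1\big\{|G|\le M,\ |Z|\le M,\ \|a_M(Z)\|\le\varepsilon\big\}.$$
Then $0\le p\le1-\varepsilon^2$ and $\mathbb E[p\psi\mid Z]=0$. For large $M$, we also have $\mathbb Ep\ge1-2\varepsilon$.

Given $(G,Z)$, set $S=Z$ with probability $p$, and $S=*$ otherwise. Claim (i) is immediate. Claim (ii) follows from $\mathbb E[p\psi\mid Z]=0$ and $\mathbb E[(1-p)\psi]=0$. Claim (iii) follows from the definition of $p$ and from $\varepsilon^2\le1-p\le1$. ∎

### A.3 Proof of Lemma 5.3

Let $\gamma\le1$. The posterior of one coordinate is proportional to $e^{tg-\gamma g^2/2}\mu(dg)$. Here $\mu$ is the law of $g_i$ given $S_i$, and $t=\gamma g_i+\sqrt\gamma\,\xi_i$.

By Lemma 5.2(iii), this posterior is either supported on $[-M,M]$, or has a density within constant factors of a Gaussian density of variance at most one. After centering, it is therefore sub-Gaussian with a variance proxy $K$ that is uniform in $t$, $\gamma$ and $S_i$.

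Let $m_i$ be the posterior mean, and let $\beta<1/(2K)$. For every $a\in\mathbb R$,
$$\mathbb E\big[e^{\beta(2ag_i-a^2)}\mid\text{data}\big]\le e^{\beta(2am_i-a^2)+2K\beta^2a^2}\le e^{\beta'm_i^2},\qquad\beta'=\frac\beta{1-2K\beta}.$$
The coordinates are independent given the data, so
$$\mathsf P(\gamma,x)\le e^{-\beta x}\prod_i\mathbb Ee^{\beta'm_i^2}.$$

As a function of $(t,\gamma)$, the posterior mean vanishes at $(0,0)$. Its derivative in $t$ is the posterior variance, which is at most $K$. Its derivative in $\gamma$ at $t=0$ is uniformly bounded. Therefore
$$|m_i|\le C\sqrt\gamma\,(1+|g_i|+|\xi_i|),\qquad m_i/\sqrt\gamma\to\xi_i\,\mathrm{Var}(g_i\mid S_i)\quad\text{as }\gamma\to0.$$
By dominated convergence, $\gamma^{-1}\log\mathbb Ee^{\beta'm_i^2}$ tends to a limit that is at most $\beta'\Lambda$. This holds both for $i\in E$ and for $i\notin E$. Choose $\beta$ so that $\beta'<(1+\alpha)\beta$, and then choose $\gamma_0$ small. ∎
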